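\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\SRAgg}{\mathbf{SRAgg}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short and Unified Convergence Proof for FedREP}
\author{Claude}
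\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedREP, due to Yang, Wang and Li, is a federated learning framework that combines robust aggregation, sparsification and secure aggregation. Its main guarantee is a non-convex convergence bound under Byzantine attack. The original analysis establishes this bound twice, for local SGD and for general local algorithms, after a long computation of the contraction constant of the sparsifier. We give one short, self-contained proof for both cases. The contraction constant comes from Chebyshev's sum inequality, one invariant controls both the memory and the aggregation error, and one descent inequality completes the argument. The original bounds follow with their stated constants, and two of their terms can be deleted. We also make explicit a condition on the global gradient that the original proof uses, relax it, and show that it cannot be dropped. Finally, a short extra argument reduces the dependence of the Byzantine error on the compression factor $H$ from $H$ to $\sqrt H$.
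\end{abstract}

\section{Introduction}
In federated learning~(FL), a server trains a model with the help of clients that do not disclose their data~\citep{mcmahan}. A practical method has to tolerate faulty clients, send short messages and conceal individual updates. FedREP~\citep{fedrep} addresses these needs together by making all clients transmit the same coordinates. Its convergence theory draws on two lines of work, which we review first.

\textbf{Error compensation.} A client can store what compression discards and add it to its next update. \citet{stich} and \citet{alistarh} analyze this technique through a virtual sequence in which the stored vector has already been applied, in the spirit of perturbed iterate analysis~\citep{mania}. \citet{ef} treat general contractive compressors and non-convex losses, and their Lemma~3 already contains the memory bound that we need. Such bounds are usually derived for squared norms by Young's inequality. Recursions for unsquared norms are also known~\citep{alistarh,bai}. We take the virtual sequence and the unsquared recursion from these works.

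\textbf{Byzantine robustness.} We use the $(\delta,c)$-robust aggregators of \citet{history,bucketing}. \citet{ghosh} and \citet{rammal} combine robust aggregation with error compensation, while \citet{data} and \citet{gupta} combine it with a common random mask chosen by the server. These results concern other algorithms. In FedREP the mask depends on the data and is partly chosen by the adversary.

\textbf{Analysis of FedREP.} The closest work is the original analysis~\citep[Theorems~3 and~4]{fedrep}, which is the only proof of these theorems that we know. It computes the contraction constant through a chain of conditional expectations. It then bounds the memory, bounds the aggregation error and runs a descent argument for local SGD, and repeats these three stages for general local algorithms. Table~\ref{tab} compares it with our proof.

\begin{table}[t]
\centering\small
\caption{The two analyses of FedREP}\label{tab}
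\begin{tabular}{l|c|c}
\toprule
 & \citet{fedrep} & This paper\\
\midrule
Contraction constant & explicit computation & Chebyshev's sum inequality\\
Memory and aggregation error & two lemmas, each derived twice & one invariant\\
Descent arguments & two & one\\
Term quadratic in the step size & present & absent\\
\bottomrule
\end{tabular}
\end{table}

This paper contributes the following.
\begin{itemize}
\item We prove a single bound (Theorem~\ref{thm:main}) that implies both original theorems (Corollary~\ref{cor}). Its whole proof, including the contraction property, is Appendices~\ref{app:prop}--\ref{app:main}. It relies on no lemma from earlier work.
\item The original proof uses $\|\nabla F\|\le D$ for the global loss $F$, although the bound $D$ is assumed only for good clients. Theorem~\ref{thm:main} needs no such condition, and $\|\nabla F\|\le 2D$ suffices for the original constants. With no condition at all, the original bounds can fail (Proposition~\ref{prop:counter}).
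\item As a supplement, we improve the Byzantine error by a factor of $\sqrt H$ (Theorem~\ref{thm:sqrt}).
\end{itemize}

\section{Preliminary}
There are $m$ clients, and client $k$ holds the instances indexed by $\cD_k$. The loss to be minimized over $\bw\in\R^d$ is
\[
F(\bw)=\frac1m\sum_{k=1}^m F_k(\bw),\qquad F_k(\bw)=\frac1{|\cD_k|}\sum_{i\in\cD_k}f_i(\bw).
\]

\textbf{Notation.} For a random vector $\bv$ we write $\rms{\bv}=(\E\|\bv\|^2)^{1/2}$. This quantity satisfies the triangle inequality, and $\E\|\bv\|\le\rms{\bv}$.

\textbf{Byzantine attack.} The clients in a fixed set $\cG\subseteq[m]$ are good and follow the protocol. The others may send anything.

\begin{definition}[$(\delta,c)$-robust aggregator~\citep{history,bucketing}]\label{def:agg}
An aggregator $\mathbf{Agg}$ is $(\delta,c)$-robust if, whenever $|\cG|\ge(1-\delta)m$ and the random vectors $\bv_1,\dots,\bv_m$ satisfy $\rms{\bv_k-\bv_{k'}}\le\rho$ for all $k,k'\in\cG$,
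\[
\Big\|\mathbf{Agg}(\bv_1,\dots,\bv_m)-\frac1{|\cG|}\sum_{k\in\cG}\bv_k\Big\|_{\mathrm{rms}}\le\sqrt{c\delta}\,\rho .
\]
\end{definition}

\section{Methodology}
We first explain where the savings come from. We then recall the sparsifier and the algorithm of \citet{fedrep}, which we leave unchanged.

\subsection{Motivation}
First, the expected energy that a client's proposal retains does not have to be computed. The proposal has a fixed size and favors large coordinates. Hence it does at least as well as a uniformly random set of that size.

Second, the next memory and the transmitted message are complementary parts of one vector. A bound on the root mean square norm of this vector controls both, and the triangle inequality carries it from one round to the next.

Third, the drift of local SGD within a round costs no more than one extra update held in memory. The memory has the size of at most $2H-1$ updates, so the two together cost $2H$, and local SGD needs no descent argument of its own. As in \citet{ef}, we measure progress at the true iterate. This removes the conversion from the virtual iterate, which causes the quadratic term in the original bounds.

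\subsection{Consensus Sparsification}\label{sec:conspar}
The parameters are $\alpha\in[0,1]$ and a budget $K$ such that $n=K/m\in\{1,\dots,d\}$. Let $\cT_k$ index $n$ largest entries, in absolute value, of the input $\bg_k$. Using fresh independent randomness, each good client $k$
\begin{enumerate}
\item draws $r_k\sim\mathrm{Binomial}(n,\alpha)$;
\item keeps a uniformly random subset $\tilde\cT_k\subseteq\cT_k$ of size $n-r_k$;
\item adds a uniformly random subset of $[d]\setminus\tilde\cT_k$ of size $r_k$, and proposes the resulting set $\cI_k$.
\end{enumerate}
Byzantine proposals are arbitrary. The sparsified vector $\tilde\bg_k$ agrees with $\bg_k$ on $\cI=\bigcup_{l\in[m]}\cI_l$ and is zero elsewhere.

\subsection{FedREP}\label{sec:fedrep}
Training starts from a fixed $\bw^0$ with memories $\bu_k^0=\mathbf0$. In round $t$, each good client runs a local algorithm $\cA$ from $\bw^t$. We write its output as $\bw^t-\tau\bG_k^t$, where $\tau>0$ is the effective step size of $\cA$. The round then computes
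\begin{equation}\label{eq:alg}
\bg_k^t=\bu_k^t+\tau\bG_k^t,\qquad
\bu_k^{t+1}=\bg_k^t-\tilde\bg_k^t,\qquad
\bw^{t+1}=\bw^t-\SRAgg(\tilde\bg_1^t,\dots,\tilde\bg_m^t).
\end{equation}
Here $\tilde\bg_k^t$ is the consensus sparsification of $\bg_k^t$ if $k\in\cG$, and is arbitrary otherwise. The map $\SRAgg$ orders the messages by a fresh uniformly random permutation, averages consecutive groups by secure aggregation, and applies a robust rule to the group averages. As in the original analysis, we regard it as one aggregator on $\R^d$.

Let $\bu^t$, $\bG^t$ and $\tilde\bg^t$ be the averages of $\bu_k^t$, $\bG_k^t$ and $\tilde\bg_k^t$ over $k\in\cG$. The aggregation error is $\be^t=\SRAgg(\tilde\bg_1^t,\dots,\tilde\bg_m^t)-\tilde\bg^t$. We abbreviate $\E[\,\cdot\mid\bw^t,\bu^t]$ to $\E_t$.

\section{Convergence}
This section states the results, and Appendix~\ref{app} proves them. We begin with the sparsifier. The constants of \citet{fedrep} are\footnote{For $m\ge2$ and $\delta<\frac12$ we have $n\le d'_{cons}\le d$. For $m=1$ we require $d'_{cons}>0$, as their definition of contraction does. Thus $H\ge1$ throughout.}
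\[
d'_{cons}=d-(d-n)\,e^{-\alpha n[(1-\delta)m-1]/d},\qquad H=d/d'_{cons}.
\]

\begin{proposition}\label{prop:contr}
If $|\cG|\ge(1-\delta)m$, then for all fixed inputs, all Byzantine proposals and all $k\in\cG$,
\[
\E\|\bg_k-\tilde\bg_k\|^2\le(1-1/H)\|\bg_k\|^2 .
\]
\end{proposition}

This is their Proposition~2, for which we give a new proof. The following assumptions are also theirs, with the same numbering.

\begin{assumption}[Byzantine setting]\label{a:byz}
$0\le\delta<\frac12$, $|\cG|\ge(1-\delta)m$, and $\SRAgg$ is $(\delta,c)$-robust.
\end{assumption}
\begin{assumption}[Lower bound]\label{a:low}
$F\ge F^*$ on $\R^d$ for some $F^*\in\R$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
$\nabla F$ exists and is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded bias]\label{a:bias}
For $k\in\cG$, $\bw\in\R^d$ and $i$ uniform in $\cD_k$, we have $\E\nabla f_i(\bw)=\nabla F_k(\bw)$ and $\|\nabla F_k(\bw)-\nabla F(\bw)\|\le B$.
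\end{assumption}
\begin{assumption}[Bounded gradient]\label{a:grad}
$\|\nabla F_k(\bw)\|\le D$ for $k\in\cG$ and $\bw\in\R^d$.
\end{assumption}

The last two assumptions give
\[
M:=\sup_{\bw}\|\nabla F(\bw)\|\le B+D .
\]
Each kind of local algorithm needs one more assumption.

\begin{assumption}[Bounded variance]\label{a:var}
$\E\|\nabla f_i(\bw)-\nabla F_k(\bw)\|^2\le\sigma^2$ for $k\in\cG$, $\bw\in\R^d$ and $i$ uniform in $\cD_k$.
\end{assumption}
\begin{assumption}[Local algorithm]\label{a:alg}
$\|\E_t\bG_k^t-\nabla F_k(\bw^t)\|\le A_1$ and $\rms{\bG_k^t}\le A_2$ for $k\in\cG$ and $t\ge0$.
\end{assumption}

The original Assumption~\ref{a:alg} concerns every client and every starting point, with $\tau$ written $\eta_\cA$. We need it only for good clients along the run. The two settings are as follows.
\begin{itemize}
\item[(a)] \emph{Local SGD.} Assumption~\ref{a:var} holds. Client $k$ sets $\bx_0=\bw^t$, takes $I$ steps $\bx_{j+1}=\bx_j-\eta\nabla f_{i_j}(\bx_j)$ with fresh uniform samples $i_j\in\cD_k$, and outputs $\bx_I$. Here we \emph{define} $\tau=\eta I$, $A_1=0$ and $A_2=\sqrt{D^2+\sigma^2}$.
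\item[(b)] \emph{General local algorithm.} Assumption~\ref{a:alg} holds.
\end{itemize}

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{a:smooth}--\ref{a:grad}, in both settings and for all $k\in\cG$ and $t\ge0$,
\[
\rms{\bG_k^t}\le A_2,\qquad \E\|\E_t\bG_k^t-\nabla F(\bw^t)\|\le A_1+B+\tau LA_2 .
\]
\end{lemma}

Nothing else about the local algorithm is used in the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:byz}--\ref{a:grad} hold and let $\kappa=4H\sqrt{c\delta}$. In both settings, for every $\tau>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bw^t)\|^2
\le\frac{F(\bw^0)-F^*}{\tau T}+\tau LA_2\big[2HM+(1+\kappa^2)A_2\big]+M(A_1+B+\kappa A_2).
\end{equation}
\end{theorem}

With $\tau$ of order $1/\sqrt T$, the first two terms are $O(1/\sqrt T)$. The last term collects the bias of the local algorithm, the heterogeneity and the Byzantine error.

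To compare with \citet{fedrep}, put $\lambda=\sqrt{8c\delta(4H^2+1)}$. The right-hand side of their Theorem~4 is
\begin{equation}\label{eq:orig}
\frac{2[F(\bw^0)-F^*]}{\tau T}+\tau LA_2\big[4HD+2(1+\lambda^2)A_2\big]+2D(A_1+B+\lambda A_2)+8\tau^2H^2L^2A_2^2 .
\end{equation}
The right-hand side of their Theorem~3 is \eqref{eq:orig} with the constants of setting~(a), plus $4\eta(I-1)L^2D$. Both of their proofs bound $\|\nabla F\|$ by $D$, so they read Assumption~\ref{a:grad} as including $M\le D$. That is the case, for example, when the assumption holds for all $m$ local losses.

\begin{corollary}[Theorems~3 and~4 of \citealp{fedrep}]\label{cor}
In Theorem~\ref{thm:main}, suppose that $M\le D$, or merely that $M\le2D$. Then in both settings the left-hand side of \eqref{eq:main} is at most the sum of the first three terms of \eqref{eq:orig}.
\end{corollary}

This is a term-by-term comparison of \eqref{eq:main} with \eqref{eq:orig}, using $\kappa\le\lambda$. The condition $M\le2D$ is automatic when $B\le D$. Some condition of this kind is unavoidable, because $F$ includes the losses of Byzantine clients.

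\begin{proposition}\label{prop:counter}
If no relation between $M$ and $D$ is imposed, both original bounds can fail under Assumptions~\ref{a:byz}--\ref{a:alg}.
\end{proposition}

So far $\SRAgg$ could be any $(\delta,c)$-robust aggregator. The random permutation in FedREP gives more. A client cannot send a large message in every round, since doing so drains its memory. The permutation lets us average this saving over the clients.

\begin{theorem}\label{thm:sqrt}
If $\SRAgg$ begins with a fresh uniformly random permutation, as in Section~\ref{sec:fedrep}, then Theorem~\ref{thm:main} holds with $\kappa=4\sqrt{Hc\delta}$.
\end{theorem}

\section{Conclusion}
Both convergence theorems for FedREP follow from an ordering argument for the mask, one invariant and one descent inequality. The proof gives smaller constants and identifies the gradient condition on which the original statements depend. A short supplement shows that the Byzantine error grows at most like the square root of the compression factor.

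\appendix
\section{Proof Details}\label{app}

\subsection{Proof of Proposition~\ref{prop:contr}}\label{app:prop}
\begin{proof}
If $n=d$, nothing is discarded, so let $n<d$. A good client $k$ omits coordinate $j$ when it neither keeps nor adds it. This has probability
\[
q_{k,j}=\E\Big[\mathbf 1\{j\notin\tilde\cT_k\}\Big(1-\frac{r_k}{d-n+r_k}\Big)\Big]\le1-\frac{\E r_k}{d}\le e^{-\alpha n/d}.
\]
By symmetry, $q_{k,j}$ is constant for $j\in\cT_k$. Outside $\cT_k$ the indicator is always $1$, so $q_{k,j}$ equals a constant that is at least as large. Thus $q_{k,j}$ and $(\bg_k)_j^2$ are oppositely ordered in $j$. Also $\sum_jq_{k,j}=d-n$, because $|\cI_k|=n$. Chebyshev's sum inequality\footnote{If $(a_i-a_j)(b_i-b_j)\le0$ for all $i,j\in[d]$, then summing over $i,j$ gives $\sum_ja_jb_j\le\frac1d\sum_ja_j\sum_jb_j$.} gives $\sum_jq_{k,j}(\bg_k)_j^2\le(1-n/d)\|\bg_k\|^2$.

A coordinate is discarded only if every good client omits it, and the good clients choose independently. Hence
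\[
\E\|\bg_k-\tilde\bg_k\|^2\le\sum_j(\bg_k)_j^2\prod_{l\in\cG}q_{l,j}
\le e^{-\alpha n(|\cG|-1)/d}\Big(1-\frac nd\Big)\|\bg_k\|^2\le\Big(1-\frac1H\Big)\|\bg_k\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
In setting~(b), this follows directly from Assumptions~\ref{a:bias} and~\ref{a:alg}. In setting~(a), we have $\bG_k^t=\frac1I\sum_{j<I}\nabla f_{i_j}(\bx_j)$, and each stochastic gradient has second moment at most $D^2+\sigma^2=A_2^2$. The triangle inequality gives $\rms{\bG_k^t}\le A_2$ and $\rms{\bx_j-\bw^t}\le j\eta A_2\le\tau A_2$. By unbiasedness, $\E_t\bG_k^t=\frac1I\sum_{j<I}\E_t\nabla F_k(\bx_j)$. The second claim now follows from Jensen's inequality and
\[
\E\|\nabla F_k(\bx_j)-\nabla F(\bw^t)\|\le B+L\,\E\|\bx_j-\bw^t\|\le B+\tau LA_2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
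\emph{The invariant.} For all $k\in\cG$ and $t\ge0$,
\begin{equation}\label{eq:inv}
\rms{\bu_k^t}\le(2H-1)\tau A_2,\qquad \rms{\bg_k^t}\le2H\tau A_2 .
\end{equation}
Indeed, the first bound holds at $t=0$. It implies the second by Lemma~\ref{lem:local} and the triangle inequality. The second implies the first at $t+1$, because Proposition~\ref{prop:contr}, applied conditionally on the inputs, gives $\rms{\bu_k^{t+1}}\le\sqrt{1-1/H}\,\rms{\bg_k^t}\le(1-\frac1{2H})\rms{\bg_k^t}$.

Since $\|\tilde\bg_k^t\|\le\|\bg_k^t\|$, Definition~\ref{def:agg} applies with $\rho=4H\tau A_2$ and yields
\begin{equation}\label{eq:err}
\rms{\be^t}\le\kappa\tau A_2 .
\end{equation}

\emph{The descent.} Let $\hat\bw^t=\bw^t-\bu^t$. By \eqref{eq:alg}, $\hat\bw^{t+1}=\hat\bw^t-\tau\bG^t-\be^t$. These increments are square integrable and $F$ is $M$-Lipschitz, so all expectations below are finite. Smoothness gives
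\begin{equation}\label{eq:smooth}
\tau\langle\nabla F(\hat\bw^t),\bG^t\rangle\le F(\hat\bw^t)-F(\hat\bw^{t+1})+L\tau^2\|\bG^t\|^2+M\|\be^t\|+L\|\be^t\|^2 .
\end{equation}
On the other hand,
\begin{align*}
\E_t\langle\nabla F(\hat\bw^t),\bG^t\rangle
&\ge\langle\nabla F(\hat\bw^t),\nabla F(\bw^t)\rangle-M\|\E_t\bG^t-\nabla F(\bw^t)\|\\
&\ge\|\nabla F(\bw^t)\|^2-ML\|\bu^t\|-M\|\E_t\bG^t-\nabla F(\bw^t)\| .
\end{align*}
The bounds in Lemma~\ref{lem:local} and \eqref{eq:inv} pass to averages over $\cG$ by the triangle inequality. Taking expectations in \eqref{eq:smooth} therefore gives
\begin{equation}\label{eq:step}
\begin{split}
\tau\,\E\|\nabla F(\bw^t)\|^2\le{}&\E[F(\hat\bw^t)-F(\hat\bw^{t+1})]+\tau M(A_1+B+2H\tau LA_2)\\
&+L\tau^2A_2^2+M\rms{\be^t}+L\rms{\be^t}^2 .
\end{split}
\end{equation}
Insert \eqref{eq:err}, sum over $t<T$ and divide by $\tau T$. Since $\hat\bw^0=\bw^0$ and $F(\hat\bw^T)\ge F^*$, we obtain \eqref{eq:main}.
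\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
Let client $m$ be the only Byzantine client, and take any aggregator satisfying Assumption~\ref{a:byz}. Give each client one instance, with $F_k=0$ for $k<m$ and $F_m(\bw)=m\sin w_1$. Then $F(\bw)=\sin w_1$, and Assumptions~\ref{a:low}--\ref{a:var} hold with $F^*=-1$, $L=B=\sigma=1$ and any $D>0$. Let $\cA$ be one SGD step. It satisfies Assumption~\ref{a:alg}, even for all $m$ clients, with $A_1=0$ and $A_2=m$.

All good messages are zero, so Definition~\ref{def:agg} with $\rho=0$ forces the aggregate to be zero. Starting from $\bw^0=\mathbf0$, we get $\|\nabla F(\bw^t)\|^2=1$ for all $t$. With $\tau=T^{-1/2}$ and $T\to\infty$, the two original bounds tend to $2D(1+\lambda\sqrt{D^2+1})$ and $2D(1+\lambda m)$. Both limits are less than $1$ for small $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}
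\begin{proof}
For $k\in\cG$, the vectors $\tilde\bg_k^t$ and $\bu_k^{t+1}$ have disjoint supports, and $\bu_k^t=\bg_k^t-\tau\bG_k^t$. Hence
\[
\|\tilde\bg_k^t\|^2+\|\bu_k^{t+1}\|^2=\|\bg_k^t\|^2\le\|\bu_k^t\|^2+2\tau\langle\bg_k^t,\bG_k^t\rangle .
\]
By Lemma~\ref{lem:local}, \eqref{eq:inv} and the Cauchy--Schwarz inequality, the last term has expectation at most $4H\tau^2A_2^2$. Telescoping from $\bu_k^0=\mathbf0$ gives
\begin{equation}\label{eq:energy}
\frac1T\sum_{t<T}\E\|\tilde\bg_k^t\|^2\le4H\tau^2A_2^2 .
\end{equation}

Definition~\ref{def:agg} involves the worst pair of clients in each round, so we symmetrize before using \eqref{eq:energy}. (Robustness in terms of an average over clients is taken as the definition by \citealp{allouah}.) Fix $t$ and let $\pi$ be the server's permutation. Let $\psi$ be an independent uniform permutation of $\cG$, extended by the identity outside $\cG$. Put $\bv_k=\tilde\bg_{\psi(k)}^t$ and $\pi'=\psi^{-1}\circ\pi$. Given $\psi$ and the good messages, $\pi'$ is still uniform, and $\bv_{\pi'(i)}=\tilde\bg^t_{\pi(i)}$ for all $i$. Thus running $\SRAgg$ on $\bv_1,\dots,\bv_m$ with permutation $\pi'$ gives the same output. The mean of the good inputs is also unchanged. For every $k\in\cG$,
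\[
\E\|\bv_k\|^2=s_t^2:=\frac1{|\cG|}\sum_{l\in\cG}\E\|\tilde\bg_l^t\|^2 .
\]
Definition~\ref{def:agg} with $\rho=2s_t$ gives $\rms{\be^t}^2\le4c\delta s_t^2$. With $\kappa=4\sqrt{Hc\delta}$, inequality \eqref{eq:energy} now yields
\[
\frac1T\sum_{t<T}\rms{\be^t}^2\le(\kappa\tau A_2)^2,\qquad\text{and hence}\qquad\frac1T\sum_{t<T}\rms{\be^t}\le\kappa\tau A_2 .
\]
Use these two bounds in place of \eqref{eq:err} when summing \eqref{eq:step}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alistarh et~al.(2018)]{alistarh}
D.~Alistarh, T.~Hoefler, M.~Johansson, S.~Khirirat, N.~Konstantinov and C.~Renggli.
The convergence of sparsified gradient methods. In \emph{NeurIPS}, 2018. arXiv:1809.10505.

\bibitem[Allouah et~al.(2023)]{allouah}
Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot and J.~Stephan.
Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In \emph{AISTATS}, 2023.

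\bibitem[Bai et~al.(2026)]{bai}
H.~Bai, J.~Sun, S.~Yang, B.~Xue and L.~Zhang.
Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

\bibitem[Data and Diggavi(2020)]{data}
D.~Data and S.~Diggavi.
Byzantine-resilient SGD in high dimensions on heterogeneous data. arXiv:2005.07866, 2020.

\bibitem[Ghosh et~al.(2019)]{ghosh}
A.~Ghosh, R.~K. Maity, S.~Kadhe, A.~Mazumdar and K.~Ramchandran.
Communication-efficient and Byzantine-robust distributed learning with error feedback. arXiv:1911.09721, 2019.

\bibitem[Gupta et~al.(2025)]{gupta}
D.~Gupta, A.~Honsell, C.~Xu, N.~Gupta and G.~Neglia.
Reconciling communication compression and Byzantine-robustness in distributed learning. arXiv:2508.17129, 2025.

\bibitem[Karimireddy et~al.(2019)]{ef}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019. arXiv:1901.09847.

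\bibitem[Karimireddy et~al.(2021)]{history}
S.~P. Karimireddy, L.~He and M.~Jaggi.
Learning from history for Byzantine robust optimization. In \emph{ICML}, 2021.

\bibitem[Karimireddy et~al.(2022)]{bucketing}
S.~P. Karimireddy, L.~He and M.~Jaggi.
Byzantine-robust learning on heterogeneous datasets via bucketing. In \emph{ICLR}, 2022.

\bibitem[Mania et~al.(2017)]{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran and M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[McMahan et~al.(2017)]{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem[Rammal et~al.(2024)]{rammal}
A.~Rammal, K.~Gruntkowska, N.~Fedin, E.~Gorbunov and P.~Richt\'arik.
Communication compression for Byzantine robust learning: New efficient algorithms and improved rates. In \emph{AISTATS}, 2024. arXiv:2310.09804.

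\bibitem[Stich et~al.(2018)]{stich}
S.~U. Stich, J.-B. Cordonnier and M.~Jaggi.
Sparsified SGD with memory. In \emph{NeurIPS}, 2018. arXiv:1809.07599.

\bibitem[Yang et~al.(2023)]{fedrep}
Y.-R. Yang, K.~Wang and W.-J. Li.
FedREP: A Byzantine-robust, communication-efficient and privacy-preserving framework for federated learning. arXiv:2303.05206, 2023.

\end{thebibliography}
\end{document}
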